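\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}

\begin{document}

\title{Closed-Form Duality for Vector Gauges\\ with Overlapping Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita gave a closed-form dual for optimization problems built from linear functions and a vector of gauges, each of which acts on its own block of variables. We ask what happens when the gauges share variables. We show that a dual of the same form exists exactly when every point splits into parts that are each measured by a single gauge. For seminorms this forces a block structure, but for asymmetric gauges it does not. We then determine the least number of variables in which a given family of seminorms can be rewritten so as to have such a dual. For the overlapping group Lasso with $m$ groups forming $\kappa$ connected components, exactly $m-\kappa$ additional variables are needed, however large the overlaps are. Finally, we prove two classification theorems. Self-polar vector gauges correspond to Moreau decompositions with several cones. A pair of gauges measuring the violations of $X\preceq0$ and $X\succeq0$, for matrices of order at least three, has a closed-form dual if and only if, after a congruence, the two gauges depend only on the positive and negative parts of $X$, respectively.
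\end{abstract}

\section{Introduction}

We consider the gauge optimization problem
\begin{equation}
\begin{array}{rl}
\min & c^Tx+d^T\G(x)\\
\mathrm{s.t.} & Ax=b,\\
 & Hx+K\G(x)\le p,
\end{array}
\tag{P}\label{eq:P}
\end{equation}
where $d$ and $K$ have nonnegative entries and $\G=(g_1,\dots,g_m)^T\colon\R^n\to\R^m$ is a \emph{vector gauge}. This means that each $g_i$ is convex, nonnegative and positively homogeneous. Duality for gauges was introduced by Freund~\cite{F1987} and developed by Friedlander et al.~\cite{FMP2014} and Aravkin et al.~\cite{ABD2018}. Building on their work~\cite{YY2018}, Yamanaka and Yamashita~\cite{YY2017} studied \eqref{eq:P} together with the problem
\begin{equation}
\begin{array}{rl}
\max & b^Tu-p^Tv\\
\mathrm{s.t.} & \G^\circ(A^Tu-H^Tv-c)-K^Tv\le d,\\
 & v\ge0,
\end{array}
\tag{D}\label{eq:D}
\end{equation}
where $\G^\circ$ is the polar of $\G$. They showed that \eqref{eq:D} is the Lagrangian dual of \eqref{eq:P}, and obtained strong duality, optimality conditions and primal recovery.

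In~\cite{YY2017,YY2018}, the functions $g_i$ act on disjoint blocks of variables, and $\G^\circ$ is defined block by block. This excludes, for example, the overlapping group Lasso~\cite{JAB2011}. The usual remedy is to give each group its own copy of its variables~\cite{BPL2026}, and each additional copy brings a multiplier into the dual. It is natural to ask whether the blocks are needed. Which vector gauges have a dual of the form \eqref{eq:D}? If $\G$ does not, how many variables must be added to obtain one?

In this paper, we call $\G$ \emph{polarizable} if it has such a dual, and we characterize this property in Theorem~\ref{thm:char}. Our main results are the following.
\begin{itemize}
\item For seminorms $g_1,\dots,g_m$, the least dimension of a polarizable reformulation is
\[
\min_{\Pi}\ \sum_{\alpha\in\Pi}\bigl(r(\alpha)+\#\alpha-1\bigr),
\]
where $\Pi$ ranges over the partitions of $\{1,\dots,m\}$ and $r(\alpha)$ is the codimension of the common kernel of $g_i$, $i\in\alpha$ (Theorem~\ref{thm:lift}). For $m$ norms on $\R^n$ this is $n+m-1$, whereas copying variables gives $mn$. For $\ell_q$ seminorms with $1<q<\infty$, no locally Lipschitz closed form of the dual uses fewer auxiliary variables (Theorem~\ref{thm:lip}).
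\item The self-polar vector gauges are exactly the vectors of norms of projections onto convex cones whose projectors sum to the identity (Theorem~\ref{thm:self}).
\item On symmetric matrices of order at least three, a polarizable pair of gauges vanishing exactly on the two semidefinite cones is, after a congruence, a function of the eigenvalues at every indefinite matrix (Theorem~\ref{thm:sdp}). No invariance or smoothness is assumed. The conclusion fails for order two.
\end{itemize}

Special cases of polarizability have appeared in other fields. For seminorms, our $\G^\circ$ is the dual of a vectorial norm, studied by Deutsch~\cite{D1971} following Robert. In that case the necessity of blocks (Corollary~\ref{cor:block}) should be regarded as classical. For polyhedral gauges, polarizability is, up to signs and integrality, the notion of a nef-partition in mirror symmetry. It was introduced by Borisov~\cite{B1993} and extended to nonreflexive polytopes by Artebani et al.~\cite{ACG2026}. The geometric part of Section~\ref{sec:polar} extends Borisov's duality to arbitrary convex sets, and Theorem~\ref{thm:block} is related to the decomposition of nef-partitions into irreducible ones~\cite[Section~6]{BN2008}.

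Sums of projectors onto cones were studied by Zarantonello~\cite{Z1971} and Bauschke et al.~\cite{BBW2018}. N\'emeth and N\'emeth~\cite{NN2026} recently gave converses of Moreau's theorem for generalized metric projections. Robinson and Yamamuro~\cite{RY1984} related Jordan decompositions to half-norms in ordered Banach spaces. To our knowledge, the three results listed above do not appear in this literature.

Section~\ref{sec:polar} defines the polar of a general vector gauge and characterizes closed-form duality. Section~\ref{sec:lift} treats the block structure and the number of auxiliary variables. Section~\ref{sec:cone} contains the two classification theorems, and Section~\ref{sec:conclusion} lists some remaining questions.

We write $e_i$ for the $i$-th unit vector, $\one$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\#\alpha$ for the cardinality of $\alpha$. Inequalities between vectors are componentwise, and $s_+:=\max\{s,0\}$, $s_-:=(-s)_+$. The relative interior of a convex set $S$ is $\mathrm{ri}\,S$, and $P_C$ is the Euclidean projector onto a closed convex cone $C$. The space $\Sym^n$ of real symmetric matrices carries the inner product $\langle X,Y\rangle=\mathrm{tr}(XY)$. For $X\in\Sym^n$, the eigenvalues are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $X=X_+-X_-$ is the spectral decomposition into positive and negative parts.

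\section{Polarizable vector gauges and their duality}\label{sec:polar}

From now on, each $g_i$ may depend on all the variables. Every vector gauge in this paper is required to satisfy the following condition.

\begin{asm}\label{asm:def}
Each $g_i$ is finite and not identically zero, and $\G(x)=0$ only if $x=0$.
\end{asm}

Thus $\one^T\G(x)$ is bounded below by a positive multiple of $\|x\|$. The sets
\[
\X_i:=\{x\mid \G(x)\le e_i\},\qquad
\Y_i:=\partial g_i(0)=\{y\mid x^Ty\le g_i(x)\ \text{for all }x\}
\]
are compact and convex and contain $0$. The function $g_i$ is the support function of $\Y_i$.

\begin{defn}(Polar of a vector gauge)
The polar of $\G$ is $\G^\circ:=(h_1,\dots,h_m)^T$, where $h_i(y):=\max\{x^Ty\mid x\in\X_i\}$. We say that $\G$ is polarizable if
\begin{equation}\label{eq:holder}
x^Ty\le\G(x)^T\G^\circ(y)\quad\text{for all }x,y\in\R^n.
\end{equation}
\end{defn}

For disjoint blocks this is the polar of~\cite{YY2017}, and \eqref{eq:holder} is \cite[Proposition~2]{YY2017}. In general, \eqref{eq:holder} can fail. If $\G(x)=(\|(x_1,x_2)\|,\|(x_2,x_3)\|)^T$, then $\G^\circ(y)=(|y_1|,|y_3|)^T$, and $x=y=e_2$ violates it.

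To describe the Lagrangian dual of \eqref{eq:P}, let
\[
W(y):=\{w\ge0\mid x^Ty\le w^T\G(x)\ \text{for all }x\}
=\Bigl\{w\ge0\Bigm| y\in\sum_iw_i\Y_i\Bigr\}.
\]
The Lagrangian equals $b^Tu-p^Tv+(d+K^Tv)^T\G(x)-(A^Tu-H^Tv-c)^Tx$. By positive homogeneity, the Lagrangian dual is therefore
\begin{equation}
\max\ b^Tu-p^Tv\quad\mathrm{s.t.}\quad d+K^Tv\in W(A^Tu-H^Tv-c),\quad v\ge0.
\tag{$\mathrm{D}_{\mathcal L}$}\label{eq:DL}
\end{equation}
The next lemma identifies $\G^\circ$ as the only candidate for a closed form.

\begin{lem}\label{lem:inf}
For all $y$ and $i$, we have $h_i(y)=\inf\{w_i\mid w\in W(y)\}$.
\end{lem}

\begin{proof}
If $w\in W(y)$ and $x\in\X_i$, then $x^Ty\le w_i$. Hence $h_i(y)\le w_i$. For $t\ge1$, put $w^t:=e_i+t\sum_{j\ne i}e_j$ and $\mu_t:=\max\{x^Ty\mid (w^t)^T\G(x)\le1\}$. Then $\mu_tw^t\in W(y)$. As $t\to\infty$, the compact feasible sets defining $\mu_t$ decrease to $\X_i$, so $\mu_t\to h_i(y)$.
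\end{proof}

\begin{thm}(Characterization of closed-form duality)\label{thm:char}
The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\G$ is polarizable.
\item[(b)] There is a map $\Phi\colon\R^n\to\R^m$ such that \eqref{eq:D}, with $\Phi$ in place of $\G^\circ$, has the same optimal value as \eqref{eq:DL} for all data with $d\ge0$ and $K\ge0$.
\item[(c)] Every $x$ can be written as $x=x^1+\dots+x^m$ with $\G(x^i)=g_i(x)e_i$ for all $i$.
\item[(d)] For all $k$, all $A\in\R^{k\times n}$, all $b$ in the range of $A$ and all $d>0$, the problem $\min\{d^T\G(x)\mid Ax=b\}$ has a solution at which at most $k$ components of $\G$ are nonzero.
\item[(e)] Condition (d) holds for $k=1$ and $d=\one$.
\end{itemize}
Under these conditions, $W(y)=\{w\mid w\ge\G^\circ(y)\}$, so \eqref{eq:D} and \eqref{eq:DL} coincide.
\end{thm}

\begin{proof}
Condition (a) says that $\G^\circ(y)\in W(y)$ for all $y$. With Lemma~\ref{lem:inf}, it gives the last assertion and hence (b). Conversely, assume (b). Take $c=-y$ and let $A,H,K,b,p$ be zero. Both optimal values are then $0$ or $-\infty$, and comparing them gives $W(y)=\{d\ge0\mid d\ge\Phi(y)\}$. This set has a least element, which is $\G^\circ(y)$ by Lemma~\ref{lem:inf}. Thus (a) holds.

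Assume (a) and fix $x$. The right-hand side of \eqref{eq:holder} is the support function of the compact convex set $\sum_ig_i(x)\X_i$, so $x$ belongs to this set. Hence $x=\sum_ix^i$ with $\G(x^i)\le g_i(x)e_i$. Subadditivity gives $g_i(x)\le g_i(x^i)$, and (c) follows.

Assume (c). The problem in (d) has a solution $x$ by Assumption~\ref{asm:def}. Split $x$ as in (c), and consider the linear program
\[
\min\Bigl\{\sum_it_id_ig_i(x)\Bigm|\sum_it_iAx^i=b,\ t\ge0\Bigr\}.
\]
It is bounded below and $t=\one$ is feasible, so it has an optimal basic solution $t$, with at most $k$ nonzero entries. The point $z=\sum_it_ix^i$ satisfies $Az=b$ and $g_i(z)\le t_ig_i(x)$ for all $i$. This proves (d), which contains (e).

Finally, assume (e). For $y\ne0$, let $\mu:=\min\{\one^T\G(x)\mid x^Ty=1\}>0$. By (e), some solution lies in $\mu\X_i$ for some $i$, so $1/\mu\le h_i(y)$. Therefore
\[
x^Ty\le \one^T\G(x)\,\max_ih_i(y)\quad\text{for all }x,y.
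\]
Consequently, any $x$ with $\one^T\G(x)=1$ is a convex combination $\sum_it_iz^i$ of points $z^i\in\X_i$. Then $\G(x)\le t$, and both vectors have sum one, so $\G(x)=t$. It follows that $x^Ty\le\sum_ig_i(x)h_i(y)$, and homogeneity gives (a).
\end{proof}

Condition (c) shows that polarizability does not depend on the choice of linear coordinates and is preserved under direct sums. It also implies that the penalty $d^T\G(x)$ agrees with its latent version in the sense of~\cite{OJV2011}.

\begin{prop}\label{prop:bipolar}
If $\G$ is polarizable, then $\Y_i=\{y\mid\G^\circ(y)\le e_i\}$. Moreover, $\G^\circ$ is a polarizable vector gauge and $\G^{\circ\circ}=\G$.
\end{prop}

\begin{proof}
We have $y\in\Y_i$ if and only if $e_i\in W(y)$, that is, $\G^\circ(y)\le e_i$. Hence $\G^{\circ\circ}=\G$. By \eqref{eq:holder}, $\G^\circ(y)=0$ implies $y=0$, and by (c), $\X_i\ne\{0\}$. Thus $\G^\circ$ satisfies Assumption~\ref{asm:def}, and it is polarizable by \eqref{eq:holder}.
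\end{proof}

Strong duality and primal recovery~\cite[Theorems~3 and~6]{YY2017} now extend to this class.

\begin{cor}(Strong duality and primal recovery)
Suppose that $\G$ is polarizable.
\begin{itemize}
\item[(i)] If \eqref{eq:P} has a finite optimal value and a feasible point with $Hx+K\G(x)<p$, then \eqref{eq:D} has a solution and the two optimal values agree.
\item[(ii)] Let $(u,v)$ be feasible for \eqref{eq:D} and put $y:=A^Tu-H^Tv-c$. Let $\lambda\in\R^m$ be nonnegative, let $\bar x^i\in\X_i$ satisfy $y^T\bar x^i=h_i(y)$, and put $x^*:=\sum_i\lambda_i\bar x^i$. If the Karush--Kuhn--Tucker conditions
\begin{gather*}
Ax^*=b,\qquad Hx^*+K\lambda\le p,\\
v^T(p-Hx^*-K\lambda)=0,\qquad \lambda^T(d+K^Tv-\G^\circ(y))=0
\end{gather*}
of \eqref{eq:D} hold, then $x^*$ solves \eqref{eq:P}.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:char} and \cite[Theorem~28.2]{R1970}. In (ii), we have $\G(x^*)\le\lambda$. Hence $x^*$ is feasible, and its objective value is at most
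\[
c^Tx^*+d^T\lambda=(c+y)^Tx^*-v^TK\lambda=b^Tu-p^Tv.
\]
Weak duality completes the proof.
\end{proof}

The nonconvex problems of~\cite{YY2017}, in which $\G$ has coefficients of either sign and may occur in equality constraints, also have a closed-form Lagrangian dual. Indeed, for any $w\in\R^m$, condition (c) shows that $x^Ty\le w^T\G(x)$ holds for all $x$ if and only if $w_i\ge\max\{x^Ty\mid\G(x)=e_i\}$ for all $i$.

The following vector gauges are polarizable although their components share variables.

\begin{exm}\label{exm:moreau}
Let $C$ be a closed convex cone other than $\{0\}$ and $\R^n$, and let $C^\circ$ be its polar cone. Then $\G(x)=(\|P_Cx\|,\|P_{C^\circ}x\|)^T$ satisfies (c) by Moreau's decomposition $x=P_Cx+P_{C^\circ}x$~\cite{M1962}.
\end{exm}

\begin{exm}
On the subspace $\{x\in\R^m\mid\one^Tx=0\}$ with $m\ge2$, let $\G(x)=x_+$. Then $\X_i$ is the convex hull of the points $e_i-e_j$, $j=1,\dots,m$, and $h_i(y)=y_i-\min_jy_j$. Inequality \eqref{eq:holder} follows from $x^Ty=\sum_ix_ih_i(y)$.
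\end{exm}

\section{Block structure and auxiliary variables}\label{sec:lift}

We call a gauge $g$ \emph{two-sided} if $g(x)=0$ implies $g(-x)=0$, that is, if its zero set is a subspace. Every seminorm is two-sided. In this section, we first show that overlap in a polarizable vector gauge requires components that are not two-sided. A quantitative form of this fact then gives the least dimension of a polarizable reformulation.

\subsection{Block decomposition}

\begin{thm}(Block decomposition)\label{thm:block}
Suppose that $\G$ is polarizable. Then there are a partition $\Pi$ of $\{1,\dots,m\}$, a decomposition $\R^n=\bigoplus_{\alpha\in\Pi}V_\alpha$, and subspaces $E_\alpha\subseteq V_\alpha$ of dimension $\#\alpha-1$, with the following properties.
\begin{itemize}
\item[(i)] For $i\in\alpha$, the value $g_i(x)$ depends only on the $V_\alpha$-component of $x$.
\item[(ii)] For every nonzero $z\in E_\alpha$, there is $i\in\alpha$ with $g_i(z)=0<g_i(-z)$.
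\end{itemize}
\end{thm}

\begin{proof}
The origin is an interior point of $\sum_j\X_j$ by Theorem~\ref{thm:char}(c), and of $\sum_i\Y_i$ by Assumption~\ref{asm:def}. Relative interiors commute with sums~\cite[Corollary~6.6.2]{R1970}, so we can choose
\[
\xi_j\in\mathrm{ri}\,\X_j,\qquad \eta_i\in\mathrm{ri}\,\Y_i,\qquad \sum_j\xi_j=\sum_i\eta_i=0.
\]
The matrix $M$ with entries $M_{ij}:=\eta_i^T\xi_j$ has zero row sums and zero column sums.

Let $i\ne j$. For $x\in\X_j$ and $y\in\Y_i$ we have $x^Ty\le g_i(x)=0$. In particular, $M_{ij}\le0$. If a linear function is nonpositive on a convex set and vanishes at a relative interior point, then it vanishes on the whole set. Applying this first to $\X_j$ and then to $\Y_i$, we see that $M_{ij}=0$ implies $\Y_i\perp\X_j$.

Join distinct indices $i$ and $j$ by an edge when $M_{ij}+M_{ji}<0$. Let $\Pi$ be the set of connected components of this graph, and let $V_\alpha$ be the span of the sets $\X_j$, $j\in\alpha$. These subspaces span $\R^n$. If $i\in\alpha$, then $\Y_i\perp V_\beta$ for all $\beta\ne\alpha$. Hence $g_i(\sum_\beta x_\beta)=g_i(x_\alpha)$ whenever $x_\beta\in V_\beta$ for all $\beta$. In particular, $\sum_\beta x_\beta=0$ implies $\G(x_\alpha)=0$, and so $x_\alpha=0$, for each $\alpha$. Thus the sum is direct and (i) holds.

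Let $E_\alpha$ be the span of $\xi_j$, $j\in\alpha$. Since the sum is direct, $\sum_{j\in\alpha}\xi_j=0$. If $t\in\R^m$ is supported on $\alpha$ and $\sum_jt_j\xi_j=0$, then
\[
0=t^TMt=\frac12\sum_{i<j}|M_{ij}+M_{ji}|\,(t_i-t_j)^2,
\]
so $t$ is constant on $\alpha$. Therefore $\dim E_\alpha=\#\alpha-1$.

It remains to prove (ii). Write a nonzero $z\in E_\alpha$ as $\sum_{j\in\alpha}t_j\xi_j$ with $\min_{j\in\alpha}t_j=0$. The set $J:=\{i\in\alpha\mid t_i=0\}$ is a nonempty proper subset of $\alpha$, and $g_i(z)=0$ for $i\in J$ by subadditivity. The zero row and column sums give
\[
\sum_{i\in J,\ j\notin J}M_{ij}=-\sum_{i,j\in J}M_{ij}=\sum_{i\notin J,\ j\in J}M_{ij}.
\]
Since $\alpha$ is connected, one of the two outer sums is negative, and hence both are. Thus $M_{ij}<0$ for some $i\in J$ and $j\in\alpha\setminus J$. For this $i$,
\[
g_i(-z)\ge-\eta_i^Tz=-\sum_{j\in\alpha\setminus J}M_{ij}t_j>0.\qedhere
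\]
\end{proof}

\begin{cor}\label{cor:block}
A vector gauge with two-sided components is polarizable if and only if, after an invertible linear change of variables, its components act on disjoint blocks.
\end{cor}

\begin{proof}
If it is polarizable, then (ii) forces $E_\alpha=\{0\}$, so every $\alpha\in\Pi$ is a singleton. The converse follows from Theorem~\ref{thm:char}(c).
\end{proof}

\subsection{Smallest polarizable reformulations}

\begin{defn}(Polarizable lifts)
A lift of $\G$ of dimension $N$ consists of a polarizable vector gauge $\tilde\G\colon\R^N\to\R^m$ and a linear map $T\colon\R^n\to\R^N$ such that $\G(x)=\tilde\G(Tx)$ for all $x$. The least dimension of a lift is denoted by $\nu(\G)$.
\end{defn}

The map $T$ is injective by Assumption~\ref{asm:def}. A lift therefore turns \eqref{eq:P} into a problem of the same form with $N$ variables and $N-n$ additional linear equations. The dual \eqref{eq:D} of that problem has $N-n$ additional multipliers.

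We begin with a lift that copies no variables. It is a version of the Cayley construction for convex sets; see~\cite[Section~2]{BN2008}.

\begin{lem}\label{lem:cayley}
For every vector gauge $\G$, the function
\[
\tilde\G(x,\tau):=(\G(x)+\tau)_+,\qquad x\in\R^n,\quad\tau\in\R^m,\quad\one^T\tau=0,
\]
is a polarizable vector gauge. In particular, $\nu(\G)\le n+m-1$.
\end{lem}

\begin{proof}
The components of $\tilde\G$ are gauges, and $\tilde\G(x,0)=\G(x)$. If $\tilde\G(x,\tau)=0$, then $\G(x)+\tau\le0$. Summing the entries gives $x=0$, and then $\tau=0$. Thus Assumption~\ref{asm:def} holds.

We verify Theorem~\ref{thm:char}(c) at $(x,\tau)\ne0$. Put $s:=\G(x)+\tau$ and $\theta:=s_+/\one^Ts_+$, and define
\[
x^i:=\theta_ix,\qquad s^i:=(s_i)_+e_i-\theta_is_-,\qquad\tau^i:=s^i-\G(x^i).
\]
We have $\one^Ts^i=\theta_i\one^Ts=\one^T\G(x^i)$, so $\one^T\tau^i=0$. Since $\sum_is^i=s$, the points $(x^i,\tau^i)$ sum to $(x,\tau)$. Finally, $\theta_i(s_i)_-=0$, and hence $\tilde\G(x^i,\tau^i)=(s^i)_+=(s_i)_+e_i$.
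\end{proof}

For two-sided gauges $g_i$, let $U_i$ be the orthogonal complement of the zero set of $g_i$, and put
\[
U_\alpha:=\sum_{i\in\alpha}U_i,\qquad r(\alpha):=\dim U_\alpha.
\]
The next theorem shows that $\nu(\G)$ depends only on these subspaces.

\begin{thm}(Least dimension of a lift)\label{thm:lift}
Suppose that all $g_i$ are two-sided. Then
\begin{equation}\label{eq:nu}
\nu(\G)=\min_\Pi\ \sum_{\alpha\in\Pi}\bigl(r(\alpha)+\#\alpha-1\bigr),
\end{equation}
where $\Pi$ ranges over all partitions of $\{1,\dots,m\}$. Among lifts whose own components are two-sided, the least dimension is $\sum_i\dim U_i$.
\end{thm}

\begin{proof}
Fix a partition $\Pi$. For $\alpha\in\Pi$, the family $(g_i)_{i\in\alpha}$ depends only on the orthogonal projection of $x$ onto $U_\alpha$, and it satisfies Assumption~\ref{asm:def} on $U_\alpha$. By Lemma~\ref{lem:cayley}, it has a lift of dimension $r(\alpha)+\#\alpha-1$ there. The direct sum of these lifts is a lift of $\G$. This proves the inequality $\le$ in \eqref{eq:nu}.

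Conversely, let $(\tilde\G,T)$ be a lift of dimension $N$. Apply Theorem~\ref{thm:block} to $\tilde\G$, and let $T_\alpha x$ be the $V_\alpha$-component of $Tx$. For $i\in\alpha$ we have $g_i(x)=\tilde g_i(T_\alpha x)$, while for $i\notin\alpha$ the function $\tilde g_i$ vanishes on $V_\alpha$. Hence $T_\alpha x=0$ if and only if $g_i(x)=0$ for all $i\in\alpha$. It follows that $T_\alpha$ has rank $r(\alpha)$.

If $T_\alpha x$ were a nonzero element of $E_\alpha$, then Theorem~\ref{thm:block}(ii) would give $g_i(x)=0<g_i(-x)$ for some $i$, which is impossible. So the range of $T_\alpha$ meets $E_\alpha$ only at $0$, and
\[
N=\sum_{\alpha\in\Pi}\dim V_\alpha\ge\sum_{\alpha\in\Pi}\bigl(r(\alpha)+\#\alpha-1\bigr).
\]
This proves \eqref{eq:nu}. If the $\tilde g_i$ are two-sided, then $\Pi$ consists of singletons, so $N\ge\sum_i\dim U_i$. The lift built above from the partition into singletons is two-sided and attains this bound.
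\end{proof}

Formula \eqref{eq:nu} can be written as $\nu(\G)=m+\min_\Pi\sum_\alpha(r(\alpha)-1)$. This minimum is known as a Dilworth truncation, and it can be computed in strongly polynomial time~\cite[Theorem~1.6]{RW2019}. For groups of coordinates it is explicit.

\begin{cor}(Overlapping groups)\label{cor:group}
Let $I_1,\dots,I_m$ be nonempty sets covering $\{1,\dots,n\}$, and let $g_i(x)$ be any norm of the subvector $x_{I_i}$. Let $\kappa$ be the number of connected components of the graph that joins $i$ and $j$ when $I_i\cap I_j\ne\emptyset$. Then $\nu(\G)=n+m-\kappa$.
\end{cor}

\begin{proof}
Here $r(\alpha)=\#\bigcup_{i\in\alpha}I_i$. Merging two classes of $\Pi$ whose unions of groups intersect does not increase the sum in \eqref{eq:nu}. We may thus assume that each class is a union of connected components. The sum is then $n+m-\#\Pi$, and the largest possible value of $\#\Pi$ is $\kappa$.
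\end{proof}

For instance, let the groups be the rows and columns of a $k\times k$ matrix. Copying variables adds $k^2$ of them, and no lift by seminorms adds fewer. The optimal lift adds $2k-1$.

For Euclidean group norms, the reweighted least-squares formulation~\cite{JAB2011} also uses one additional variable per group, but it is not a lift and gives no lower bound. We stress that Theorem~\ref{thm:lift} counts variables. It does not bound the cost of evaluating $\tilde\G^\circ$, which in general requires solving a convex problem.

\subsection{Lower bound for general closed forms}

One might hope to save variables by writing the dual constraint in a form that does not come from a lift. For the usual smooth group norms, this is impossible. We use the following theorem of Lov\'asz~\cite{L1977}, for which a full proof is given in~\cite[Sections~5 and~7]{RW2019}. If $U_1,\dots,U_m$ are nonzero subspaces of $\R^n$, then for generic $x$,
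\begin{equation}\label{eq:lovasz}
\dim\sum_{i=1}^m(U_i\cap x^\perp)=\min_\Pi\sum_{\alpha\in\Pi}(r(\alpha)-1).
\end{equation}

\begin{thm}(Least number of auxiliary dual variables)\label{thm:lip}
Let $g_i(x)=\|D_ix\|_{q_i}$ with matrices $D_i$ and $1<q_i<\infty$. The least $\ell$ for which some locally Lipschitz map $\Phi\colon\R^n\times\R^\ell\to\R^m$ satisfies
\begin{equation}\label{eq:aux}
W(y)=\{w\ge0\mid\Phi(y,\tau)\le w\ \text{for some }\tau\in\R^\ell\}\quad\text{for all }y
\end{equation}
is $\nu(\G)-n$.
\end{thm}

\begin{proof}
For a lift $(\tilde\G,T)$ of dimension $N$, we have $\Y_i=T^T\partial\tilde g_i(0)$. Hence $w\in W(y)$ if and only if $\tilde\G^\circ(\tilde y)\le w$ for some $\tilde y$ with $T^T\tilde y=y$. Parametrizing these $\tilde y$ linearly by $(y,\tau)$ gives \eqref{eq:aux} with $\ell=N-n$.

Conversely, suppose that \eqref{eq:aux} holds. Replacing $\Phi$ by $\Phi_+$, we may assume that $\Phi(y,\tau)\in W(y)$ for all $(y,\tau)$. Delete the zero rows of the $D_i$. On the open set of $x$ for which no $D_ix$ has a zero entry, and for $w>0$, define the smooth map
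\[
\Theta(x,w):=\Bigl(\sum_iw_i\nabla g_i(x),\ w\Bigr).
\]
If $(y,w)=\Theta(x,w)$, then $w\in W(y)$ and $x^Ty=w^T\G(x)$. Since $\G(x)>0$, no other element $w'$ of $W(y)$ satisfies $w'\le w$. Hence $w=\Phi(y,\tau)$ for some $\tau$. The range of $\Theta$ is thus contained in the range of the locally Lipschitz map $(y,\tau)\mapsto(y,\Phi(y,\tau))$, and so it has Hausdorff dimension at most $n+\ell$.

The Hessian $\nabla^2g_i(x)$ is positive semidefinite with kernel $\R x+\ker D_i$, so its range is $U_i\cap x^\perp$. The Jacobian of $\Theta$ therefore has rank
\[
m+\mathrm{rank}\sum_iw_i\nabla^2g_i(x)=m+\dim\sum_i(U_i\cap x^\perp).
\]
For generic $x$ this equals $\nu(\G)$, by \eqref{eq:nu} and \eqref{eq:lovasz}. Hence the range of $\Theta$ contains a smooth manifold of dimension $\nu(\G)$, and $n+\ell\ge\nu(\G)$.
\end{proof}

\section{Polarizable gauges for conic constraints}\label{sec:cone}

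We now turn to gauges that vanish on convex cones, such as penalties for conic constraints. We classify the polarizable ones in two situations.

\subsection{Self-polar vector gauges}

The Euclidean norm is the only norm equal to its polar. The vector version of this fact is a converse of Example~\ref{exm:moreau}.

\begin{thm}(Self-polar vector gauges)\label{thm:self}
A vector gauge $\G$ is polarizable with $\G^\circ=\G$ if and only if there are nonzero closed convex cones $C_1,\dots,C_m$ such that
\[
\sum_{i=1}^mP_{C_i}x=x\quad\text{and}\quad g_i(x)=\|P_{C_i}x\|\qquad\text{for all }x\text{ and }i.
\]
\end{thm}

\begin{proof}
Let $\mathbb B$ be the Euclidean unit ball. For a closed convex cone $C$, recall that $x^TP_Cx=\|P_Cx\|^2$ and that $\|P_Cx\|$ is the support function of $C\cap\mathbb B$.

Suppose that $\G$ is polarizable and $\G^\circ=\G$. Put $C_i:=\{x\mid g_j(x)=0\text{ for all }j\ne i\}$. By Proposition~\ref{prop:bipolar}, $\X_i=\Y_i$. Hence $\|x\|^2\le g_i(x)\le1$ on $\X_i$, and so $\X_i\subseteq C_i\cap\mathbb B$. This implies $g_i=h_i\le\|\cdot\|$, which gives the reverse inclusion. Therefore $g_i(x)=\|P_{C_i}x\|$.

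Let $z:=\sum_iP_{C_i}x$. Then $x^Tz=\|\G(x)\|^2$, and $\G(z)\le\G(x)$ by subadditivity. Inequality \eqref{eq:holder} gives $\|x\|\le\|\G(x)\|$ and $\|z\|\le\|\G(z)\|\le\|\G(x)\|$. Thus $\|x-z\|^2\le0$, as required.

Conversely, suppose that such cones are given. Then $\sum_i\|P_{C_i}x\|^2=\|x\|^2$, so $x\in C_i$ if and only if $g_j(x)=0$ for all $j\ne i$. Hence $\X_i=C_i\cap\mathbb B$ and $\G^\circ=\G$. The points $x^i=P_{C_i}x$ satisfy Theorem~\ref{thm:char}(c).
\end{proof}

\subsection{Semidefinite constraints}

In this subsection the underlying space is $\Sym^n$, and $\G=(g_1,g_2)^T$ satisfies the following condition.

\begin{asm}\label{asm:sdp}
We have $g_1(X)=0$ if and only if $X\preceq0$, and $g_2(X)=0$ if and only if $X\succeq0$.
\end{asm}

Put $\gamma_1(X):=g_1(X)$ and $\gamma_2(X):=g_2(-X)$. By subadditivity, $X\preceq X'$ implies $\gamma_i(X)\le\gamma_i(X')$. All elements of $\partial\gamma_i(0)$ are positive semidefinite. By Theorem~\ref{thm:char}(c), $\G$ is polarizable if and only if every $X$ has a decomposition
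\begin{equation}\label{eq:split}
X=S_1-S_2,\quad S_1,S_2\succeq0,\quad\gamma_1(S_1)=\gamma_1(X),\quad\gamma_2(S_2)=\gamma_2(-X).
\end{equation}
This property is symmetric in $\gamma_1$ and $\gamma_2$. It is also preserved when both functions are composed with a congruence $X\mapsto RXR^T$.

The semidefinite order is not a lattice order~\cite{K1951}, and an indefinite matrix has many minimal decompositions into positive semidefinite parts. The next theorem shows that, up to a single congruence, the spectral decomposition satisfies \eqref{eq:split} whenever $\G$ is polarizable. A norm is called \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{thm}(Rigidity for the semidefinite cone)\label{thm:sdp}
Suppose that $n\ge3$ and that Assumption~\ref{asm:sdp} holds. The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\G$ is polarizable.
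\item[(b)] There is a nonsingular $R$ such that $\gamma_i(RXR^T)=\gamma_i(RX_+R^T)$ for all $X$ and $i=1,2$.
\item[(c)] There are a nonsingular $R$ and symmetric norms $\varphi_1,\varphi_2$ on $\R^{n-1}$ such that
\begin{equation}\label{eq:spectral}
\gamma_i(RXR^T)=\varphi_i\bigl(\lambda_1(X)_+,\dots,\lambda_{n-1}(X)_+\bigr),\qquad i=1,2,
\end{equation}
for every $X$ that is not positive definite.
\end{itemize}
Every pair of symmetric norms occurs in (c).
\end{thm}

We prepare the proof with four lemmas. In the first three, $\G$ is polarizable and satisfies Assumption~\ref{asm:sdp}.

\begin{lem}\label{lem:rank}
The decomposition \eqref{eq:split} can be chosen so that the ranks of $S_1$ and $S_2$ are the numbers of positive and negative eigenvalues of $X$, respectively. Moreover, if $Y\in\partial\gamma_1(0)$ and $\langle Y,X\rangle=\gamma_1(X)$, then $YS_2=0$.
\end{lem}

\begin{proof}
The decompositions \eqref{eq:split} form a compact set, so we can choose one with $\mathrm{tr}\,S_1$ minimal. Suppose that some $v\ne0$ lies in the ranges of both $S_1$ and $S_2$. For small $\varepsilon>0$, the matrices $S_i':=S_i-\varepsilon vv^T$ are positive semidefinite, and $X\preceq S_1'\preceq S_1$, $-X\preceq S_2'\preceq S_2$. By monotonicity they also satisfy \eqref{eq:split}, which contradicts minimality. So the ranges meet only at $0$, and the first assertion follows from Sylvester's law of inertia.

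For the second, we have $\langle Y,S_2\rangle=\langle Y,S_1\rangle-\gamma_1(S_1)\le0$. Since $Y,S_2\succeq0$, this gives $YS_2=0$.
\end{proof}

We next study matrices of rank one. The functions
\[
\rho_i(u):=\gamma_i(uu^T)^{1/2}=\max_{Y\in\partial\gamma_i(0)}(u^TYu)^{1/2},\qquad i=1,2,
\]
are norms on $\R^n$. Let $F_i:=\{f\in\R^n\mid ff^T\in\partial\gamma_i(0)\}$.

\begin{lem}\label{lem:one}
The set $F_i$ is the unit ball of the norm dual to $\rho_i$, and
\begin{equation}\label{eq:onepos}
\gamma_i(X)=\max_{f\in F_i}f^TXf
\end{equation}
whenever $X$ has at most one positive eigenvalue. Moreover, if $u\ne0$ and $f\in F_1$ satisfy $f^Tu=\rho_1(u)$, then
\begin{equation}\label{eq:drop}
\gamma_2(Z-uu^T)=\gamma_2(Z)\quad\text{for all }Z\succeq0\text{ with }Zf=0.
\end{equation}
The same holds with the indices $1$ and $2$ exchanged.
\end{lem}

\begin{proof}
By symmetry we take $i=1$. By \eqref{eq:split}, $f\in F_1$ if and only if $f^TSf\le\gamma_1(S)$ for all $S\succeq0$. Hence $F_1$ is compact, convex and symmetric about the origin.

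Let $X$ have one positive and $n-1$ negative eigenvalues. Choose $Y\in\partial\gamma_1(0)$ with $\langle Y,X\rangle=\gamma_1(X)$. By Lemma~\ref{lem:rank}, $Y$ annihilates a matrix of rank $n-1$, so $Y=ff^T$ with $f\in F_1$. This proves \eqref{eq:onepos} for such $X$, and by continuity for all $X$ with exactly one positive eigenvalue. For $X\preceq0$, both sides are zero. Taking $X=uu^T$ shows that $\rho_1$ is the support function of $F_1$.

By continuity, it suffices to prove \eqref{eq:drop} when $Z$ has rank $n-1$. Then $u$ is not in the range $f^\perp$ of $Z$, so $X:=uu^T-Z$ has one positive and $n-1$ negative eigenvalues. We have
\[
\gamma_1(X)\le\rho_1(u)^2=f^TXf\le\gamma_1(X).
\]
Lemma~\ref{lem:rank}, applied with $Y=ff^T$, gives a decomposition \eqref{eq:split} with $S_1=aa^T$ and $S_2f=0$. Then $(a^Tf)a=Xf=(u^Tf)u$, and $u^Tf\ne0$ implies $a=\pm u$. Hence $S_2=Z$, and the last equality of \eqref{eq:split} is \eqref{eq:drop}.
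\end{proof}

The assumption $n\ge3$ enters through the theorem of Blaschke and Kakutani~\cite{K1939} (see also~\cite{A1986}). It states that a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. Our use of it follows James's treatment of symmetric orthogonality~\cite{J1947}.

\begin{lem}\label{lem:euclid}
Let $n\ge3$. After composing $\gamma_1$ and $\gamma_2$ with a common congruence, both satisfy
\begin{equation}\label{eq:orth}
\gamma_i(Z-uu^T)=\gamma_i(Z)\quad\text{whenever }Z\succeq0\text{ and }Zu=0.
\end{equation}
\end{lem}

\begin{proof}
Let $u\ne0$, choose $f\in F_1$ with $f^Tu=\rho_1(u)$, and let $v\in f^\perp$. Apply \eqref{eq:drop} with $Z=vv^T$, and then \eqref{eq:onepos}. This gives $f'\in F_2$ with
\[
(v^Tf')^2-(u^Tf')^2=\gamma_2(vv^T-uu^T)=\rho_2(v)^2.
\]
Since $|v^Tf'|\le\rho_2(v)$, we must have $u^Tf'=0$ and $|v^Tf'|=\rho_2(v)$. Therefore
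\begin{equation}\label{eq:birkhoff}
\rho_2(v+tu)\ge\rho_2(v)\quad\text{for all }v\in f^\perp\text{ and }t\in\R.
\end{equation}

Let $E$ be a three-dimensional subspace of $\R^n$ with the norm $\rho_2$, and let $0\ne u\in E$. By \eqref{eq:birkhoff}, the projection of $E$ onto $E\cap f^\perp$ along $u$ has norm one. Its adjoint is a projection of norm one of $E^*$ onto the annihilator of $u$. Every two-dimensional subspace of $E^*$ is such an annihilator. Hence $E^*$, and so $E$, is Euclidean. Thus $\rho_2$ satisfies the parallelogram law and comes from an inner product. By symmetry, so does $\rho_1$.

After a congruence, we may assume that $\rho_1=\|\cdot\|$. Then $f=u/\|u\|$, and \eqref{eq:birkhoff} says that orthogonal vectors are also orthogonal for the inner product of $\rho_2$. Every nonzero vector is therefore an eigenvector of the Gram matrix of $\rho_2$, so $\rho_2$ is a multiple of $\|\cdot\|$. Both $F_1$ and $F_2$ are now Euclidean balls, and \eqref{eq:orth} follows from Lemma~\ref{lem:one}.
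\end{proof}

\begin{lem}\label{lem:rot}
Let $\gamma$ be a finite gauge on $\Sym^n$ that vanishes on negative semidefinite matrices and satisfies \eqref{eq:orth}. Then $\gamma(Z)$ depends only on the eigenvalues of $Z$ when $Z$ is positive semidefinite and singular.
\end{lem}

\begin{proof}
Let $Z\succeq0$ and $Zu=0$. Choose $Y\in\partial\gamma(0)$ with $\langle Y,Z-uu^T\rangle=\gamma(Z-uu^T)=\gamma(Z)$. Since $Y\succeq0$ and $\langle Y,Z\rangle\le\gamma(Z)$, we obtain
\begin{equation}\label{eq:subgrad}
Yu=0,\qquad\langle Y,Z\rangle=\gamma(Z).
\end{equation}

Fix $Z_0\succeq0$ with $Z_0e_n=0$, a matrix $Q\in SO(n)$ and an index $j<n$. Put $\Omega:=e_je_n^T-e_ne_j^T$ and
\[
Q(s):=Q\exp(s\Omega),\qquad Z(s):=Q(s)Z_0Q(s)^T,\qquad u(s):=Q(s)e_n.
\]
Then $Z(s)u(s)=0$. Since $\Omega Z_0=-e_n(Z_0e_j)^T$, we have
\[
Z'(s)=-u(s)a(s)^T-a(s)u(s)^T,\qquad a(s):=Q(s)Z_0e_j.
\]
For fixed $s$, take $Y$ as in \eqref{eq:subgrad} for $Z(s)$ and $u(s)$. Then $\langle Y,Z'(s)\rangle=0$, and so, as $t\to0$ from either side,
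\[
\gamma(Z(s+t))-\gamma(Z(s))\ge\langle Y,Z(s+t)-Z(s)\rangle=O(t^2).
\]
The Lipschitz function $s\mapsto\gamma(Z(s))$ thus has derivative zero wherever it is differentiable. Hence it is constant.

We have shown that $\gamma(QZ_0Q^T)$ does not change when $Q$ is multiplied on the right by a rotation in a plane spanned by $e_j$ and $e_n$. Conjugating these rotations by quarter turns of the same kind gives the rotations in all coordinate planes, so they generate $SO(n)$. Therefore $\gamma(QZ_0Q^T)=\gamma(Z_0)$ for all $Q\in SO(n)$. Every singular $Z\succeq0$ has this form with $Z_0=\diag(\lambda_1(Z),\dots,\lambda_{n-1}(Z),0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Assume (a) and apply the congruence of Lemma~\ref{lem:euclid}. Define
\[
\varphi_i(t):=\gamma_i\bigl(\diag(|t_1|,\dots,|t_{n-1}|,0)\bigr).
\]
Since $\gamma_i$ is sublinear and monotone, $\varphi_i$ is a norm and is nondecreasing on the nonnegative orthant. By Lemma~\ref{lem:rot}, it is symmetric, and \eqref{eq:spectral} holds for singular $X\succeq0$.

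Now let $X$ be any matrix that is not positive definite. By Lemma~\ref{lem:rank}, we can choose $S_1$ in \eqref{eq:split} to be singular. From $S_1\succeq X$ and $S_1\succeq0$ we get $\lambda_k(S_1)\ge\lambda_k(X)_+$ for all $k$. Hence
\[
\gamma_1(X)=\gamma_1(S_1)\ge\varphi_1\bigl(\lambda_1(X)_+,\dots,\lambda_{n-1}(X)_+\bigr)=\gamma_1(X_+)\ge\gamma_1(X).
\]
The same argument applies to $\gamma_2$, and (c) follows.

Condition (c) implies (b), because $X=X_+$ when $X$ is positive definite. Under (b), the matrices $S_1=RX_+R^T$ and $S_2=RX_-R^T$ give a decomposition \eqref{eq:split} of $RXR^T$. Thus (a) holds.

Finally, let symmetric norms $\varphi_1,\varphi_2$ be given. The right-hand side of \eqref{eq:spectral} is the maximum of $\varphi_i((\lambda_k(X)_+)_{k\in J})$ over all sets $J$ of $n-1$ indices. This is a convex and permutation-invariant function of the eigenvalues, so it is convex in $X$ by Davis's theorem~\cite{D1957}. Using it as the definition of $\gamma_i$ on all of $\Sym^n$ gives a pair satisfying Assumption~\ref{asm:sdp} and (c).
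\end{proof}

The last two examples show that neither restriction in Theorem~\ref{thm:sdp} can be removed. First, a polarizable pair need not be a function of the eigenvalues at definite matrices.

\begin{exm}
Let $n\ge3$ and $D:=\diag(1,\dots,1,\frac12)/(n-1)$. The pair
\[
\gamma_1(X):=\max\{\lambda_1(X)_+,\langle D,X\rangle\},\qquad\gamma_2(X):=\lambda_1(X)_+
\]
is polarizable, but no congruence makes $\gamma_1$ a function of the eigenvalues on all of $\Sym^n$.
\end{exm}

\begin{proof}
If $X$ is not positive definite, then $\langle D,X\rangle\le\mathrm{tr}(X_+)/(n-1)\le\lambda_1(X)_+$. So (c) holds with $R$ the identity. Since $\gamma_1(uu^T)=\|u\|^2$, a congruence with the stated property would be given by a multiple of an orthogonal matrix. Then $\gamma_1$ itself would be orthogonally invariant. However, $\mathrm{tr}\,D>1$, so $\gamma_1(X)=\langle D,X\rangle$ near the identity, and $D$ is not a scalar matrix.
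\end{proof}

Second, for $n=2$ the norm $\rho_1$ is arbitrary. When it is not Euclidean, (c) fails, and so does (b) by Lemma~\ref{lem:rot}.

\begin{exm}
Let $\rho$ be any norm on $\R^2$, let $\rho^*$ be its dual norm, and let $J$ be the rotation by a right angle. The pair
\[
\gamma_1(X):=\max_{\rho^*(f)\le1}f^TXf,\qquad\gamma_2(X):=\max_{\rho(u)\le1}(Ju)^TX(Ju)
\]
satisfies Assumption~\ref{asm:sdp}, is polarizable, and has $\rho_1=\rho$.
\end{exm}

\begin{proof}
Only \eqref{eq:split} for indefinite $X$ needs an argument. Let $f$ attain $\mu:=\gamma_1(X)>0$, so that $\rho^*(f)=1$. The function $z\mapsto\mu\rho^*(z)^2-z^TXz$ is nonnegative and vanishes at $f$. Hence $u:=Xf/\mu$ is a subgradient of $\rho^*$ at $f$, that is, $\rho(u)=f^Tu=1$.

Put $S_1:=\mu uu^T$ and $S_2:=S_1-X$. Then $S_2f=0$, so $S_2=\beta(Jf)(Jf)^T$, and $\beta>0$ because $X$ is indefinite. We have $\gamma_1(S_1)=\mu$ and
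\[
\beta=(Ju)^T(-X)(Ju)\le\gamma_2(-X)\le\gamma_2(S_2)=\beta.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We characterized the vector gauges for which the dual of~\cite{YY2017} keeps its closed form when the components overlap. For seminorms, we found the exact number of variables needed to reach this class, and showed that any saving over copying variables requires asymmetric gauges. We also classified the self-polar vector gauges and the polarizable pairs associated with the semidefinite cone of order at least three.

Our results concern finite gauges, and the extended-valued gauges allowed in~\cite{YY2017} remain to be treated. It is also open whether Theorem~\ref{thm:sdp} extends to every irreducible symmetric cone of rank at least three, and whether the lift of Lemma~\ref{lem:cayley} leads to faster algorithms for heavily overlapping groups.

\begin{thebibliography}{99}

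\bibitem{A1986} D.~Amir. \emph{Characterizations of Inner Product Spaces}. Birkh\"auser, 1986.

\bibitem{ABD2018} A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander, and K.~MacPhee. Foundations of gauge and perspective duality. \emph{SIAM J. Optim.}, 28:2406--2434, 2018.

\bibitem{ACG2026} M.~Artebani, P.~Comparin, and R.~Guilbot. Calabi-Yau complete intersections associated to good pairs of generalized nef partitions. arXiv:2602.14851, 2026.

\bibitem{BPL2026} Y.~Bai, C.~Poon, and J.~Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

\bibitem{BN2008} V.~Batyrev and B.~Nill. Combinatorial aspects of mirror symmetry. arXiv:math/0703456, 2007.

\bibitem{BBW2018} H.~H. Bauschke, M.~N. Bui, and X.~Wang. On sums and convex combinations of projectors onto convex sets. arXiv:1802.02287, 2018.

\bibitem{B1993} L.~A. Borisov. Towards the mirror symmetry for Calabi-Yau complete intersections in Gorenstein toric Fano varieties. arXiv:alg-geom/9310001, 1993.

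\bibitem{D1957} C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Arch. Math.}, 8:276--278, 1957.

\bibitem{D1971} E.~Deutsch. On vectorial norms and pseudonorms. \emph{Proc. Amer. Math. Soc.}, 28:18--24, 1971.

\bibitem{F1987} R.~M. Freund. Dual gauge programs, with applications to quadratic programming and the minimum-norm problem. \emph{Math. Program.}, 38:47--67, 1987.

\bibitem{FMP2014} M.~P. Friedlander, I.~Mac\^edo, and T.~K. Pong. Gauge optimization and duality. \emph{SIAM J. Optim.}, 24:1999--2022, 2014.

\bibitem{J1947} R.~C. James. Inner products in normed linear spaces. \emph{Bull. Amer. Math. Soc.}, 53:559--564, 1947.

\bibitem{JAB2011} R.~Jenatton, J.-Y. Audibert, and F.~Bach. Structured variable selection with sparsity-inducing norms. \emph{J. Mach. Learn. Res.}, 12:2777--2824, 2011.

\bibitem{K1951} R.~V. Kadison. Order properties of bounded self-adjoint operators. \emph{Proc. Amer. Math. Soc.}, 2:505--510, 1951.

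\bibitem{K1939} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.}, 16:93--97, 1939.

\bibitem{L1977} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, pages 45--86. Academic Press, 1977.

\bibitem{M1962} J.-J. Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C. R. Acad. Sci. Paris}, 255:238--240, 1962.

\bibitem{NN2026} A.~B. N\'emeth and S.~Z. N\'emeth. Converses of Moreau's decomposition theorem. arXiv:2610.22106, 2026.

\bibitem{OJV2011} G.~Obozinski, L.~Jacob, and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.

\bibitem{RW2019} O.~E. Raz and A.~Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423, 2019.

\bibitem{RY1984} D.~W. Robinson and S.~Yamamuro. The Jordan decomposition and half-norms. \emph{Pacific J. Math.}, 110:345--353, 1984.

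\bibitem{R1970} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{YY2017} S.~Yamanaka and N.~Yamashita. Duality of optimization problems with gauge functions. arXiv:1712.04690, 2017, revised 2020.

\bibitem{YY2018} S.~Yamanaka and N.~Yamashita. Duality of nonconvex optimization with positively homogeneous functions. \emph{Comput. Optim. Appl.}, 71:435--456, 2018.

\bibitem{Z1971} E.~H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In \emph{Contributions to Nonlinear Functional Analysis}, pages 237--424. Academic Press, 1971.

\end{thebibliography}

\end{document}
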